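# Minimax Bounds for the Long-Only Merton Problem with Many Assets and Unknown Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who solves Merton's problem from data loses utility relative to an oracle who knows the market. This study bounds that loss without assumptions on the dependence between assets. There are $p$ assets and $\tau$ years of data, with $p$ large and $p\ge\tau$. Returns are i.i.d., or Lévy in continuous time, with bounded means, variances, and moments of order $r\in(2,\infty]$. Investor and oracle trade dynamically without short sales or borrowing. The utility $U$ has bounded relative risk aversion and $U'(0+)=\infty$. We prove upper and lower bounds on the minimax loss that are explicit in $U'$ and differ by at most a logarithmic factor. They agree up to constants if relative risk aversion near zero wealth stays below or above $1-2/r$ by a fixed margin. Below the threshold, the loss has order $\sqrt\varepsilon$, where $\varepsilon=\min\{1,(\log p)/\tau\}$. Above it, the loss has the order of the root $v$ of $v/U'(v)=\varepsilon^{1-1/r}$. The lower bound persists when all joint moments up to any fixed order are known exactly. The upper bound is attained by depositing $v$ in the bank and solving the dynamic program under the empirical law of truncated returns.

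**Key words.** high-dimensional portfolio, Merton's problem, expected utility maximization, jumps, minimax regret

**AMS subject classifications.** 91G10, 91G70, 62C20, 93E20

## 1. Introduction.

Merton's solution of the dynamic portfolio problem [18] takes the law of returns as given. When this law is estimated and there are many assets, the solution can degenerate. Gandy and Veraart [10] and Dubois and Veraart [9] showed that errors in the excess return vector $\beta$ can drive expected utility to $-\infty$. Pun and Wong [20] also examined errors in the covariance matrix $\Sigma$, and proposed estimating $\Sigma^{-1}\beta$ by constrained $\ell_1$-minimization. In a lognormal market with $n$ observations and bounded $|\Sigma^{-1}\beta|_1$, their portfolio loses $\mathcal O_{\mathbb P}(\sqrt{(\log p)/n})$ for logarithmic, power, and exponential utilities.

Their work leaves three questions open. The first concerns general utilities, such as mixtures of powers, whose optimal policies depend on wealth and time. These are treated only numerically in [20]. The second concerns jumps and heavy tails. It is proposed there as future work, with the suggestion that the jump component of the model in [1] causes little estimation error. The third is how small the loss can be made by any method.

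There is reason for caution about jumps. Event risk discourages leverage and short sales [16], and expected power utility is fragile under uncertainty about tails [11, 24]. Existing statistical guarantees do not measure this effect. Rokhlin [21] treats a relative utility criterion in one period. Bartl and Mendelson [3] treat one-period problems under moment conditions on the gradient and Hessian of the objective, with more observations than assets. Logarithmic utility is addressed by universal portfolios [8] and is closely related to mixture density estimation [7]. For squared loss, the optimal rate over a high-dimensional simplex is $\sqrt{(\log p)/n}$ [23].

In this study, we address all three questions for long-only strategies in markets with stationary independent returns. We assume only bounds on the mean, the variance, and the $r$th moment of each asset, for some $r>2$. Let $U$ have bounded relative risk aversion, with $U'(0+)=\infty$ and $U'(1)=1$. Put

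$$
\varepsilon=\min\Big\{1,\frac{\log p}{\tau}\Big\},\qquad \omega(u)=u\min\Big\{1,\ \sqrt{\varepsilon\,\big(U'(u)/u\big)^{r/(r-1)}}\Big\}.
$$

For large $p\ge\tau$, we prove that the minimax loss of expected utility $\mathcal R$ satisfies

$$
c\sup_{0<u\le1}\omega(u)\ \le\ \mathcal R\ \le\ C\int_0^1\omega(u)\,\frac{du}{u}. \tag{1.1}
$$

The constants do not depend on the trading frequency, and continuous trading is included. The quantity $\omega(u)$ is the cost of not knowing which assets best survive a crash that reduces wealth to $u$.

We highlight two consequences. First, risk aversion determines the rate of learning. For a mixture of power utilities whose largest coefficient is $\gamma\ne1-2/r$, (1.1) gives

$$
\mathcal R\asymp\varepsilon^{\min\{1/2,\ (1-1/r)/(1+\gamma)\}}.
$$

With bounded jumps, the exponent is $1/3$ for $\gamma=2$ and $1/6$ for $\gamma=5$. Second, there is a source of degeneracy besides $\beta$ and $\Sigma$. The lower bound holds when both are known, so better estimates of them cannot remove it.

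The main difficulty in the upper bound is that the estimated value functions depend on the data and are steep near zero wealth. We expand them in option payoffs, as in [5], and prove deviation bounds for deep out-of-the-money puts that hold uniformly over portfolios. The proof combines Maurey's sampling argument [19] with the antithetic differences used in multilevel Monte Carlo [4, 12].

Section 2 describes the model. Section 3 proves the lower bound. Section 4 presents the trading rule and proves its oracle properties. Section 5 concludes, and Appendix A extends the upper bound to continuous trading.

## 2. The Merton portfolio problem.

Fix a horizon $T>0$ and constants $M\ge1$ and $r\in(2,\infty]$. Let $r'=r/(r-1)$, with $r'=1$ and $1/r=0$ when $r=\infty$. We write $Pf$ for the integral of $f$ under $P$.

### 2.1. Financial market.

Prices are measured in units of the bank account, which is asset $0$. Initial wealth is $1$. Observation and trading take place at intervals of length $\delta\in[0,1]$, and the investor has observed the market on $[-\tau,0]$.

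For $\delta>0$, the numbers $T/\delta$ and $n=\tau/\delta$ are integers. The excess return vectors $Z\in(-1,\infty)^p$ of successive periods are i.i.d. with an unknown law $P$. For every $j$,

$$
|PZ_j|\le M\delta,\qquad PZ_j^2\le M\delta,\qquad P|Z_j|^r\le M\delta. \tag{2.1}
$$

Put $Z_0=0$ and $R_j=1+Z_j$. A portfolio is a probability vector $\pi=(\pi_0,\dots,\pi_p)$, and its gross return is denoted by $y=\pi\cdot R$.

For $\delta=0$, wealth follows $dX=X_-\,\pi\cdot dL$. Here $L_0=0$ and $(L_1,\dots,L_p)$ is a Lévy process with mean $\beta$ per unit time, Gaussian covariance $\Sigma^c$, and Lévy measure $\nu$ on $(-1,\infty)^p$. For every $j$,

$$
|\beta_j|\le M,\qquad \Sigma^c_{jj}+\int z_j^2\,d\nu\le M,\qquad \int|z_j|^r\,d\nu\le M. \tag{2.2}
$$

When $r=\infty$, the last condition in (2.1) or (2.2) means that excess returns or jumps are at most $M$. We denote the class of markets by $\mathcal P$.

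*Remark.* For $\delta>0$ and $r<\infty$, solvency throughout $\mathcal P$ forces the investor to be long-only. Indeed, suppose a rule shorts or borrows with positive probability under $P$. Then its wealth becomes negative with positive probability under $(P+Q)/2$, for any $Q\in\mathcal P$ of full support.

### 2.2. The optimal portfolios.

Fix $\Gamma>1$. Let $\mathcal C$ consist of the concave $C^1$ functions $f$ on $(0,\infty)$ such that $f'>0$ and $x^\Gamma f'(x)$ is nondecreasing. For $f\in\mathcal C$, the derivative is locally Lipschitz, and

$$
f'(tx)\le t^{-\Gamma}f'(x)\quad(0<t\le1),\qquad 0\le-f''(x)\le\Gamma f'(x)/x\quad\text{a.e.} \tag{2.3}
$$

We assume throughout that

$$
U\in\mathcal C,\qquad U'(0+)=\infty,\qquad U'(1)=1.
$$

The last condition is a normalization. Constants in $\lesssim$, $\asymp$, and $\mathcal O$ depend only on $U,\Gamma,T,M,r$, and in section 3 also on a moment order $d$.

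Let $V^*(P)$ be the supremum of $\mathbb EU(X_T)$ over predictable portfolio processes. A *rule* is a predictable portfolio process that may use the data, the returns since time $0$, and independent randomization, but not $P$. Its regret is $V^*(P)-\mathbb EU(X_T)$, where the expectation includes the data. Define

$$
\mathcal R=\inf_{\text{rules}}\ \sup_{P\in\mathcal P}\ \big[V^*(P)-\mathbb EU(X_T)\big].
$$

Value functions inherit bounds on risk aversion; compare [14]. We need the following version of this fact.

**Lemma 2.1.** *Let $\mathcal X$ be a convex set of positive random variables that contains $1$, with $\mathbb EX\le K$ on $\mathcal X$. Let $G=U(a+\cdot)$ with $a\ge0$, and let $V(x)=\sup_{X\in\mathcal X}\mathbb EG(xX)$. Then $V\in\mathcal C$ and $V'\asymp G'$, with constants depending only on $K$ and $\Gamma$.*

*Proof.* Clearly $G\in\mathcal C$ and $G(x)\le V(x)\le G(Kx)$. Convexity of $\mathcal X$ makes $V$ concave. Since $G(x)-G(x/2)\le4^\Gamma(G(2x)-G(x))$, the expectation $\mathbb EG(xX)$ is finite for every $x$ or for none.

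Monotonicity of $x^\Gamma f'(x)$ means that $f$ is convex as a function of $-x^{1-\Gamma}$. Rescaling, expectations, and suprema preserve this property, so $V$ has it. Together with concavity, it forces the one-sided derivatives of $V$ to agree. Finally,

$$
\tfrac12G'(2Kx)\le\frac{V(2Kx)-V(x)}{2Kx}\le V'(x)\le\frac{V(x)-V(x/2)}{x/2}\le2KG'(x/2),
$$

and (2.3) completes the proof. ∎

The lemma applies to the terminal wealths attainable from unit capital over any remaining horizon.

### 2.3. The rate function.

With $\varepsilon=\min\{1,(\log p)/\tau\}$, define

$$
q(u)=\Big(\frac u{U'(u)}\Big)^{r'},\qquad \omega(u)=u\min\Big\{1,\sqrt{\frac\varepsilon{q(u)}}\Big\},
$$

$$
\psi_*=\sup_{0<u\le1}\omega(u),\qquad \psi^*=\int_0^1\omega(u)\frac{du}u .
$$

The function $q$ increases continuously from $0$ to $1$ on $(0,1]$. Let $v$ solve $q(v)=\varepsilon$, that is,

$$
v=\varepsilon^{1/r'}U'(v). \tag{2.4}
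$$

Then $v\ge\varepsilon$, $\omega(u)=u$ on $(0,v]$, and $\omega(u)/u$ is nonincreasing. Hence

$$
\max\{v,\sqrt\varepsilon\}\le\psi_*\le\psi^*\le\psi_*\log(e/\varepsilon). \tag{2.5}
$$

## 3. Degeneracy caused by crashes.

Fix an integer $d\ge2$. We construct markets that share their first $d$ moments but differ in which assets best survive a crash. The constants are chosen in this order: a small $u_0\le1/4$, a small $c_0$, and a large $p_0$. Let $p\ge\max\{\tau,p_0\}$.

### 3.1. A family of markets.

Replacing $\varepsilon$ by $\min\{\varepsilon,q(u_0)\}$ changes $\psi_*$ by at most a constant factor. In this section we may therefore assume

$$
v\le u_0,\qquad \tau\varepsilon\le\log p,\qquad 1/\varepsilon\le p.
$$

Let $u$ maximize $\omega$ on $[v,u_0]$. Then $\omega(u)\ge u_0\psi_*\ge u_0\sqrt\varepsilon$. Write $q=q(u)\in[\varepsilon,1]$ and set

$$
\theta=\frac12\sqrt{\frac\varepsilon q},\qquad k=\Big\lfloor\frac{q^{-1/r}}u\Big\rfloor,\qquad g=\Big\lceil\frac{2^\Gamma\Gamma}\theta\Big\rceil,\qquad N=\Big\lfloor\frac p{kg}\Big\rfloor,\qquad \lambda=\frac{c_0}{U'(u)}.
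$$

We have $kg\lesssim\varepsilon^{-1/r}/\omega(u)\lesssim p^{1/r+1/2}$. Thus, with $b=(1/2-1/r)/2>0$ and $p_0$ large,

$$
u\theta=\omega(u)/2,\qquad \lambda/k\le2c_0q,\qquad N\ge p^b. \tag{3.1}
$$

Form $k$ sectors, each consisting of $g$ groups of $N$ assets. Any remaining assets are copies of the bank account, and their weights are included in $\pi_0$. The unknown parameter is a set $S$ containing one asset from each group.

A crash vector $R^c$ is generated by choosing a sector uniformly at random. Assets in that sector have $R^c_j=u+ku\xi_j$, and those in other sectors have $R^c_j=u$. Under $Q_0$, the $\xi_j$ are independent Bernoulli variables with mean $1/2$. Under $Q_S$, the mean is raised to $(1+\theta)/2$ for $j\in S$. Notice that

$$
dQ_S/dQ_0\le(1+\theta)^g\le D:=\exp(2^\Gamma\Gamma+1).
$$

By solving a Vandermonde system, choose $a_1,\dots,a_d$ such that

$$
1+\sum_{l=1}^d a_l2^{-li}=0,\qquad i=1,\dots,d. \tag{3.2}
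$$

A jump of type $l\in\{0,\dots,d\}$ has excess return $2^{-l}(R^c-1)$. The intensity measure of $R^c$ is $\lambda Q_S$ for type $0$ and $\lambda(2D|a_l|Q_0+a_lQ_S)$ for type $l\ge1$. These measures are nonnegative. Let $\nu_S$ be the resulting jump measure. Its total mass $\Lambda\lesssim\lambda$ does not depend on $S$.

For $\delta>0$, the market $P_S$ jumps according to $\delta\nu_S$, and with the remaining probability $1-\Lambda\delta$ every sector asset has $Z_j=\delta/2$. For $\delta=0$, sector assets have drift $1/2$ between compound Poisson jumps with intensity $\nu_S$.

For finite $a\in[1,r]$, (3.1) gives

$$
\int|z_j|^a\,d\nu_S\le\Lambda\big(1+(ku)^a/k\big)\lesssim c_0.
$$

If $r=\infty$, the jumps are at most $1$. Hence, for small $c_0$, we have $\Lambda\max\{1,T\}\le1/2$ and $P_S\in\mathcal P$. By (3.2), the joint moments of $Z$, or of $L(1)$, up to order $d$ do not depend on $S$.

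### 3.2. Known β, known Σ.

Let $\pi^S$ be the equally weighted portfolio on $S$, and let $\pi(S)=\sum_{j\in S}\pi_j$. The next two lemmas show that knowledge of $S$ is valuable and that the data do not supply it.

**Lemma 3.1.** *Let $W\in\mathcal C$ with $W'\asymp U'$, and put $\Phi(\pi)=\int W(1+\pi\cdot z)\,\nu_S(dz)$. If $u_0$ is small enough, then for every $\pi$,*

$$
\Phi(\pi^S)-\Phi(\pi)\ge\lambda W'(u)\Big[2^{-\Gamma-1}u\theta\big(\tfrac12-\pi(S)\big)-2\pi_0\Big].
$$

*Proof.* Put $y=\pi\cdot R^c$ and $y^S=\pi^S\cdot R^c$. The variable $y^S/u-1$ is an average of $g$ independent Bernoulli variables. Thus $y^S\in[u,2u]$, and its variance under $Q_0$ or $Q_S$ is at most $u^2/(4g)$. Also,

$$
Q_Sy^S-Q_Sy=\tfrac12u\theta(1-\pi(S))-(1-\tfrac32u)\pi_0.
$$

On $[u,2u]$ we have $2^{-\Gamma}W'(u)\le W'\le W'(u)$ and $|W''|\le\Gamma W'(u)/u$. Jensen's inequality for $y$ and Taylor's formula for $y^S$ give

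$$
\begin{aligned}
Q_SW(y^S)-Q_SW(y)&\ge W'(Q_Sy^S)\,(Q_Sy^S-Q_Sy)-\frac{\Gamma uW'(u)}{8g}\\
&\ge W'(u)\Big[2^{-\Gamma-1}u\theta\big(\tfrac34-\pi(S)\big)-\pi_0\Big].
\end{aligned}
$$

For type $l\ge1$, the normalized law is $Q_0+\alpha(Q_S-Q_0)$ with $|\alpha|\le1$, and its density relative to $Q_0$ is at most $3$. Under this law, $y-y^S$ has mean at most $\pi_0+u\theta$, and $y^S$ has variance at most $u\theta$. Gross returns of this type exceed $1/2$, where $W'$ and $|W''|$ are $\mathcal O(1)$. The same argument shows that these types together contribute at least $-C\lambda(\pi_0+u\theta)$.

Since $U'(0+)=\infty$, we can choose $u_0$ so that $C\le2^{-\Gamma-3}W'(u)$. Adding the contributions proves the lemma. ∎

**Lemma 3.2.** *Let $S$ be uniformly distributed and let $\mathcal D$ be the data. For small $c_0$ and large $p_0$,*

$$
\mathbb E\max_j\mathbb P(j\in S\mid\mathcal D)\le1/4.
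$$

*Proof.* Let $a=4/b$, and fix a sector asset $j$. Reveal the part of $S$ outside the group of $j$, together with the type, sector, and vector $\xi$ of each past jump. By Jensen's inequality, this can only increase the $a$th moment of the posterior probability.

Let $\ell_1,\dots,\ell_N$ be the likelihoods of the remaining hypotheses, with $\ell_1$ corresponding to $j\in S$, and let $\bar\ell$ be their average. Then

$$
\mathbb E\,\mathbb P(j\in S\mid\mathcal D)^a\le N^{-a}\int\ell_1^a\,\bar\ell^{\,1-a}\le N^{-a}\max_i\int\ell_1^a\ell_i^{1-a}.
$$

The corresponding intensities $\nu_1$ and $\nu_i$ have equal mass. They differ only when the sector of $j$ is chosen, a set of mass $\Lambda/k$. On this set, $\varrho=d\nu_1/d\nu_i$ satisfies $|\varrho-1|\le4\theta$. Therefore

$$
I:=\int(\varrho^a-1)\,d\nu_i=\int\big(\varrho^a-1-a(\varrho-1)\big)\,d\nu_i\lesssim\theta^2\Lambda/k\lesssim c_0\varepsilon.
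$$

The integral $\int\ell_1^a\ell_i^{1-a}$ equals $(1+\delta I)^n$ for $\delta>0$ and $e^{\tau I}$ for $\delta=0$. Both are at most $p$ when $c_0$ is small. The expected maximum is consequently at most $(p^2N^{-a})^{1/a}\le p^{-b/2}$. ∎

**Theorem 3.3.** *For every $d\ge2$ there are $c>0$ and $p_0$ with the following property. If $\delta\in[0,1]$ and $p\ge\max\{\tau,p_0\}$, then $\mathcal P$ contains a finite family of markets, with identical joint moments up to order $d$, on which every rule has average regret at least $c\psi_*$.*

*Proof.* Fix a rule. For $\delta>0$, round times down to the trading grid. Let $\pi_t$ and $x_t$ be the portfolio and wealth of the rule if no jump has occurred since time $0$. These depend only on the data and the randomization. Lemma 3.2 therefore gives $\mathbb E\pi_t(S)\le1/4$.

Let $x^*_t$ be the corresponding wealth from holding $\pi^S$. Comparing logarithmic growth gives

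$$
1\le x_t\le x_t^*\le e^{T/2},\qquad x_T^*-x_T\ge\frac13\int_0^T\pi_{t,0}\,dt.
$$

Let $e_t\ge1/2$ be the probability of no jump before $t$. Let $V_t$ be the oracle's value function just after a jump at $t$; for $\delta>0$, this means at the end of that period. By symmetry, $V_t$ does not depend on $S$. Conditioning on the first jump bounds the expected utility of the rule from above by

$$
\mathbb E\Big[e_TU(x_T)+\int_0^Te_t\int V_t\big(x_t^*(1+\pi_t\cdot z)\big)\,\nu_S(dz)\,dt\Big],
$$

where we used $x_t\le x^*_t$. The oracle can hold $\pi^S$ until the first jump. By the dynamic programming principle, its value is at least the same expression with $x_T^*$ and $\pi^S$ in place of $x_T$ and $\pi_t$.

By Lemma 2.1, we may apply Lemma 3.1 to $W=V_t(x_t^*\,\cdot)$, and $\lambda W'(u)\asymp c_0$. The average regret is thus at least

$$
\Big(\frac{U'(e^{T/2})}6-Cc_0\Big)\,\mathbb E\int_0^T\pi_{t,0}\,dt+c'c_0\,u\theta
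$$

for some $c'>0$. The first term is nonnegative for small $c_0$, and $u\theta\gtrsim\psi_*$ by (3.1). ∎

The theorem can be applied with $\tau\le1$, so that $\varepsilon=1$, to a rule that ignores the historical data. It shows that, for large $p$, every strategy computed from the true $\beta$ and $\Sigma$ alone has worst-case regret bounded away from zero.

## 4. Resolution: A cushioned plug-in portfolio.

Let $\delta>0$ and $p\ge\max\{\tau,3\}$. If $\varepsilon=1$, the rule holds only cash, and its regret is at most $e^{MT}$. We therefore assume $\varepsilon<1$, so that $(\log p)/n=\varepsilon\delta$ and $1/\varepsilon\le p$.

For $r<\infty$, truncate each excess return to $\bar Z_j=\min\{Z_j,\varepsilon^{-1/r}\}$. For $r=\infty$, put $\bar Z=Z$. Let $\bar P$ be the law of $\bar Z$, and let $\hat P$ be the empirical law of the truncated data. With $v$ given by (2.4), set $G=U(v+\cdot)$. For a law $Q$, define

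$$
V^Q_{T/\delta}=G,\qquad V_i^Q(x)=\max_\pi QV^Q_{i+1}(xy), \tag{4.1}
$$

and let $\pi_i^Q(x)$ be a measurable maximizer. The state is one-dimensional, and each maximization is concave.

The *cushioned plug-in rule* maintains a notional account

$$
x_0=1-v,\qquad x_{i+1}=x_i\big(1+\pi_i^{\hat P}(x_i)\cdot\bar Z\big).
$$

It invests $x_i$ according to $\pi_i^{\hat P}(x_i)$ and keeps all other wealth in the bank. Actual wealth is always at least $v+x_i$.

### 4.1. Uniform deviation bounds.

Write $P_\pm=\hat P\pm\bar P$ and $\rho=\min\{r,3\}$. Under these measures, $Z$, $R$, and $y$ refer to truncated returns. We use four standard inequalities.

(I1) If $0\le f\le a$, then each of $\hat Pf$ and $\bar Pf$ is at most twice the other plus $2as/n$, with probability at least $1-2e^{-s}$. This is Chernoff's bound.

(I2) For bounded $f$ and real $\lambda$, we have $\mathbb E\exp\{n(\lambda P_-f-\lambda^2P_+f^2)\}\le1$. This follows from $e^{x-x^2/2}\le1+x+x^2/2$; compare [6].

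(I3) For i.i.d. $Y_l\ge0$, we have $\mathbb P(\sum_{l\le K}Y_l\le K\mathbb EY/2)\le\exp\{-K(\mathbb EY)^2/(8\mathbb EY^2)\}$ [17].

(I4) For centered i.i.d. $Y_l$, Rosenthal's inequality [22] gives

$$
\mathbb E\Big|\frac1K\sum_{l\le K}Y_l\Big|^\rho\lesssim\Big(\frac{\mathbb EY^2}K\Big)^{\rho/2}+K^{1-\rho}\mathbb E|Y|^\rho\lesssim K^{-\rho/2}\mathbb E|Y|^\rho.
$$

For indices $j_1,\dots,j_K$, let $A_K$ be the average of $R_{j_1},\dots,R_{j_K}$. For even $K$, let $A'$ and $A''$ be the averages over the two halves, and put $\ell=|A'-A''|$. The symbols $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to drawing the indices independently from $\pi$, with $R$ fixed.

**Lemma 4.1.** *Fix an integer $K_0\ge1$, a number $\lambda>0$, a probability measure $\mu(dt)$, and a measurable family of Lipschitz functions $f_t$. Put*

$$
\zeta_{t,K_0}=f_t(A_{K_0}),\qquad \zeta_{t,K}=f_t(A_K)-\tfrac12f_t(A')-\tfrac12f_t(A''),\quad K=2K_0,4K_0,\dots.
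$$

*With probability at least $1-2p^{-2K_0}$, the following holds for all $\pi$ and $H$. If $P_+\mathbb E_\pi\int\zeta_{t,K}^2\,d\mu\le H(K_0/K)^{\rho/2}$ for $K=K_0,2K_0,4K_0,\dots$, then*

$$
\int|P_-f_t(y)|\,d\mu\lesssim\lambda H+K_0\varepsilon\delta/\lambda.
$$

*Proof.* Let $\lambda_K=\lambda(K/K_0)^{(\rho+2)/4}$. By (I2), the variable

$$
\sum_{j_1,\dots,j_K}\int\exp\big\{n\big(\lambda_K|P_-\zeta_{t,K}|-\lambda_K^2P_+\zeta_{t,K}^2\big)\big\}\,d\mu
$$

has mean at most $2(p+1)^K\le p^{3K}$. With the stated probability, it is at most $p^{5K}$ for all $K$. Jensen's inequality then gives, for every choice of indices,

$$
\int|P_-\zeta_{t,K}|\,d\mu\le\lambda_KP_+\int\zeta_{t,K}^2\,d\mu+5K\varepsilon\delta/\lambda_K.
$$

Telescoping and the law of large numbers give $f_t(y)=\sum_K\mathbb E_\pi\zeta_{t,K}$, with bounded partial sums. Apply $\mathbb E_\pi$ to the last display and sum over $K$. Both terms carry the factor $(K/K_0)^{(2-\rho)/4}$, which is summable because $\rho>2$. ∎

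Let $\mathcal U=\{2^{-5},2^{-6},\dots\}$. For a portfolio $\pi$, define

$$
h=\sum_j\pi_j\mathbf 1\{R_j\le\tfrac12\},\qquad \varphi_u=h\min\{1,u/y\}^{\Gamma+1}.
$$

If $y\le1/4$, then $h\ge1/2$. In particular, $\varphi_u\gtrsim1$ when $u\in\mathcal U$ and $y<8u$. Define the option payoffs $o_t(y)=(t-y)_+$ for $t\le1$ and $o_t(y)=(y-t)_+$ for $t>1$.

**Lemma 4.2.** *With probability $1-\mathcal O(p^{-2})$, the following hold for all $j$, all $\pi$, all $u\in\mathcal U$, all $s\in[\varepsilon,1]$, and all $Q,Q'\in\{\hat P,\bar P\}$.*

1. $|P_-Z_j|\lesssim\delta\sqrt\varepsilon$, $\ |QZ_j|+QZ_j^2\lesssim\delta$, *and, if* $r<\infty$, $\ Q|Z_j|^r\lesssim\delta$.
2. $\displaystyle\int_0^\infty|P_-o_t(y)|\frac{dt}{1+t}\lesssim\delta\sqrt\varepsilon$.
3. $Q'(y\le u)\lesssim Q\varphi_u+\delta\varepsilon^{1/r'}/u$.
4. $\displaystyle\frac1u\int_0^u|P_-o_t(y)|\,dt\lesssim\sqrt{\varepsilon/s}\,\big(uP_+\varphi_u+\delta s^{1/r'}\big)$.

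*Proof.* 1. Truncation changes the mean by

$$
P(Z_j-\bar Z_j)\le M\delta\varepsilon^{1/r'}. \tag{4.2}
$$

The truncated second and $r$th powers are $\mathcal O(1/\varepsilon)$. Apply (I1) with $s=3\log p$ to them, and apply (I2) with $\lambda=\pm\sqrt\varepsilon$ to $Z_j$. Markov's inequality and a union bound prove assertion 1. It follows that $P_+h\lesssim\delta$ and $P_+|Z_j|^\rho\lesssim\delta$.

2\. Use Lemma 4.1 with

$$
K_0=1,\qquad \lambda=\sqrt\varepsilon,\qquad f_t=(1+t)^{\rho-2}o_t,\qquad \mu(dt)=(\rho-2)(1+t)^{1-\rho}\,dt\ \text{ on }(0,\infty).
$$

For $K=1$, put $\ell=|Z_{j_1}|$. At every level, $\zeta_{t,K}$ vanishes outside a $t$-interval of length $\ell$ and is bounded by $(1+t)^{\rho-2}\ell$. Since $\rho\le3$, this gives $\int\zeta_{t,K}^2\,d\mu\le\ell^\rho$. By (I4), we may take $H\asymp\delta$.

3\. Write $m_a=\sum_j\pi_jR_j^a$. We claim that

$$
\mathbb P_\pi(A_K\le2u)\le3h\exp\{-Ky^2/(8m_2)\}\qquad\text{if }y\ge8u. \tag{4.3}
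$$

Indeed, if $A_K\le2u$, then at least half of the sampled returns are at most $1/2$. By exchangeability, the probability is at most $2h\,\mathbb P_\pi(\sum_{l=2}^KR_{j_l}\le2Ku)$. For $K\ge2$ we have $2Ku\le(K-1)y/2$, so (I3) and $y^2\le m_2$ give (4.3). The case $K=1$ is immediate.

Now take $K=\lceil\varepsilon^{-1/r}/u\rceil$. Since $m_2\lesssim\varepsilon^{-1/r}y$, (4.3) implies $\mathbb P_\pi(A_K\le2u)\lesssim\varphi_u$ for $y\ge8u$. This also holds for $y<8u$. In the other direction, Markov's inequality gives $\mathbf 1\{y\le u\}\le2\mathbb P_\pi(A_K\le2u)$. By (I1), outside an event of probability $p^{-2K}$,

$$
Q'(A_K\le2u)\le2Q(A_K\le2u)+10K\varepsilon\delta
$$

for all choices of indices. Applying $\mathbb E_\pi$ proves assertion 3.

4\. It suffices to treat $s=2^i\varepsilon\le1$. Use Lemma 4.1 with $f_t=o_t$, the uniform measure on $(0,u)$, and

$$
K_0=\lceil s^{-1/r}/u\rceil,\qquad \lambda=u^{-1}\sqrt{\varepsilon/s}.
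$$

For $r<\infty$, let $\chi=K_0^{1-r}u^{-r}(h+\sum_j\pi_j|Z_j|^r)$. For $r=\infty$, let $\chi=0$. Then $P_+\chi\lesssim\delta s^{1/r'}/u$. We show that

$$
\mathbb E_\pi\int\zeta_{t,K}^2\,d\mu\lesssim u^2(\varphi_u+\chi)(K_0/K)^{\rho/2}. \tag{4.4}
$$

Suppose first that $y\ge8u$. We have $|\zeta_{t,K}|\le u$, and $\zeta_{t,K}$ vanishes unless one of the averages defining it is at most $u$. By (4.3), the left side of (4.4) is $\lesssim u^2h\exp\{-Ky^2/(16m_2)\}$. If $r=\infty$, then $Ky^2/m_2\gtrsim(K/K_0)(y/u)$, which gives (4.4). If $r<\infty$, Hölder's inequality gives $m_2^{r-1}\le y^{r-2}m_r$, and so

$$
h\,e^{-Ky^2/(16m_2)}\lesssim h\Big(\frac{m_2}{Ky^2}\Big)^{r-1}\le\frac{hm_r}{K^{r-1}u^r}\lesssim\chi\Big(\frac{K_0}K\Big)^{r-1}.
$$

This suffices because $r-1\ge\rho/2$.

Suppose next that $y<8u$, so that $h\ge1/2$ and $\varphi_u\gtrsim1$. The case $K=K_0$ is immediate. For $K>K_0$, the function $\zeta_{t,K}$ is bounded by $\min\{\ell,u\}$ and vanishes unless $t$ lies between $A'$ and $A''$. Thus

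$$
\int\zeta_{t,K}^2\,d\mu\le u^2\min\{1,\ell/u\}^3\le u^2\min\{1,\ell/u\}^\rho.
$$

Put $\kappa=(m_r/u^r)^{1/(r-1)}$ for $r<\infty$ and $\kappa=1/u$ for $r=\infty$. Hölder's inequality gives $m_a/u^a\lesssim\kappa^{a-1}$ for $a=2,\rho$. Using (I4) when $\kappa\le K$, and the trivial bound otherwise, we obtain

$$
\mathbb E_\pi\min\{1,\ell/u\}^\rho\lesssim(\kappa/K)^{\rho/2}.
$$

For $r=\infty$ we have $\kappa\le K_0$. For $r<\infty$ we have $(\kappa/K_0)^{\rho/2}\le1+(\kappa/K_0)^{r-1}\lesssim1+\chi$. This proves (4.4).

We may therefore take $H\asymp u^2P_+\varphi_u+u\delta s^{1/r'}$. Since $K_0\varepsilon\delta/\lambda\lesssim\sqrt{\varepsilon/s}\,\delta s^{1/r'}$, assertion 4 follows.

Each exceptional event in assertions 3 and 4 has probability at most $2p^{-2/u}$. There are $\mathcal O(\log p)$ values of $s$, so summing over $u$ and $s$ gives $\mathcal O(p^{-2})$. ∎

### 4.2. Oracle properties.

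An optimal portfolio cannot be improved by moving wealth into the bank. This limits its exposure to crashes, and hence the size of $\varphi_u$. Put $B(x)=G'(x)+x$.

**Lemma 4.3.** *Work on the event of Lemma 4.2. Let $V\in\mathcal C$, possibly depending on the data, satisfy $V'\asymp G'$. Let $x>0$, and suppose that $\pi$ maximizes $QV(xy)$ for some $Q\in\{\hat P,\bar P\}$. Then*

$$
P_+[hG'(xy)]\lesssim\delta B(x), \tag{4.5}
$$

$$
|P_-V(xy)|\lesssim\delta\psi^*B(x). \tag{4.6}
$$

*Proof.* Differentiating toward the bank account gives $Q[V'(xy)(1-y)]\le0$. Hence

$$
Q\big[(V'(xy)-V'(x))(1-y)\big]\le V'(x)\,Q(y-1)\lesssim\delta V'(x).
$$

The integrand on the left is nonnegative. Treating $y\le1/2$ and $y>1/2$ separately, we find

$$
hV'(xy)\le2^\Gamma hV'(x)+2\big(V'(xy)-V'(x)\big)(1-y).
$$

Therefore

$$
Q[hV'(xy)]\lesssim\delta V'(x). \tag{4.7}
$$

We transfer this bound to the other law $Q'$. For $u\in\mathcal U$, let $w_u=V'(xu/2)-V'(xu)\ge0$. Then

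$$
\sum_uw_u\varphi_u\lesssim hV'(xy),\qquad V'(xy)\lesssim V'(x)+\sum_{u\ge v/x}w_u\mathbf 1\{y\le u\}. \tag{4.8}
$$

In the first inequality, the terms with $u\ge y$ telescope. For the others, $w_u\le(2y/u)^\Gamma V'(xy)$, which leaves a geometric series.

For the second inequality, if $\max\{y,v/x\}>1/32$, then $V'(xy)\lesssim V'(x)$. Otherwise, let $u_1$ be the smallest element of $\mathcal U$ with $u_1\ge\max\{y,v/x\}$. The sum equals $V'(xu_1/2)-V'(x/32)$. Moreover, $V'(xy)\lesssim V'(xu_1/2)$ because $v+xu_1/2\le2(v+xy)$.

Combining (4.7), (4.8), and assertion 3 of Lemma 4.2 gives

$$
Q'[hV'(xy)]\lesssim\delta V'(x)+\delta\varepsilon^{1/r'}\frac xv\sum_uw_u\lesssim\delta V'(x)+\delta x.
$$

The last step uses $\sum_uw_u\lesssim U'(v)$ and (2.4). This proves (4.5).

For (4.6), use Taylor's formula in the form

$$
V(xy)=V(x)+xV'(x)(y-1)+\int_0^\infty x^2V''(xt)\,o_t(y)\,dt.
$$

For $t\ge1/32$, we have $x^2|V''(xt)|\lesssim xG'(x)/(1+t)$. Also, $xG'(x)\le B(x)$. By assertions 1 and 2, these strikes and the linear term contribute $\mathcal O(\delta\sqrt\varepsilon B(x))$.

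For $u\in\mathcal U$, let $I_u$ be the absolute contribution of the strikes in $(u/2,u]$, and put $z=xu$. We use either assertion 4 or the elementary bound $|P_-o_t(y)|\le uP_+(y\le u)\lesssim uP_+\varphi_u$. For every $s\in[\varepsilon,1]$, this gives

$$
I_u\lesssim xG'(z)\min\Big\{uP_+\varphi_u,\ \sqrt{\varepsilon/s}\,\big(uP_+\varphi_u+\delta s^{1/r'}\big)\Big\}.
$$

By (2.3), $G'(z)\varphi_u\le hG'(xy)$. Thus (4.5) yields $G'(z)P_+\varphi_u\lesssim\delta B(x)$. There are three cases.

- If $z\le v$, the first bound gives $I_u\lesssim\delta B(x)z=\delta B(x)\omega(z)$.
- If $v<z\le1$, take $s=q(z)$. Then $G'(z)s^{1/r'}\le z$, so again $I_u\lesssim\delta B(x)\omega(z)$.
- If $z>1$, use $G'(z)\le1$ and $P_+\varphi_u\lesssim\delta$. Take $s=u^{r'}$ if this is at least $\varepsilon$, and use the first bound otherwise. Either way, $I_u\lesssim\delta x\sqrt\varepsilon\,u^{1-r'/2}$.

Since $\omega(z)\le2\int_{z/2}^z\omega(t)\,dt/t$, the first two cases sum to $\mathcal O(\delta\psi^*B(x))$. The third sums to $\mathcal O(\delta x\sqrt\varepsilon)$ because $r'<2$. Now (2.5) gives (4.6). ∎

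**Theorem 4.4.** *Let $p\ge\max\{\tau,3\}$. For $\delta\in(0,1]$, the cushioned plug-in rule has regret at most $C\psi^*$ in every market of $\mathcal P$. For $\delta=0$, the same holds for its version in Appendix A. The constant $C$ does not depend on $p$, $\tau$, or $\delta$.*

*Proof.* We treat $\delta>0$ here. Fix data in the event of Lemma 4.2, and let $Q,Q'\in\{\hat P,\bar P\}$. By assertion 1 and Lemma 2.1, every $V_i^Q$ satisfies the assumptions of Lemma 4.3. Let $x_i$ be the account obtained by using the policy $\pi^Q$ from $x_0=1-v$ when returns have law $Q'$. Put $J(Q,Q')=\mathbb EG(x_{T/\delta})$.

*Step 1: $\mathbb EB(x_i)\lesssim1$.* The function $F(x)=(G(2x)-G(x))/x$ satisfies $F\asymp G'$ and $x|F'|+x^2|F''|\lesssim F$ a.e. Use Taylor's formula for $y\ge1/4$, and $h\ge1/2$ for $y<1/4$. This gives

$$
F(xy)\le F(x)+xF'(x)(y-1)+CF(x)(y-1)^2+ChG'(xy).
$$

By (4.5) and assertion 1, $\mathbb E[F(x_i)+x_i]$ grows by at most a factor $1+C\delta$ per period. Its initial value is $\mathcal O(1)$ because $G'(x_0)=1$.

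*Step 2: Comparison of the two laws.* Telescoping (4.1), as in the simulation lemma of [13], gives

$$
J(Q,Q')-V_0^Q(x_0)=\sum_{i<T/\delta}\mathbb E\big[(Q'-Q)V_{i+1}^Q(x_iy)\big],
$$

where $y$ is formed with $\pi_i^Q(x_i)$. By (4.6) and Step 1, the right side is $\mathcal O(\psi^*)$. Applying this in both directions,

$$
J(\hat P,\bar P)\ge V_0^{\hat P}(x_0)-C\psi^*\ge J(\bar P,\hat P)-C\psi^*\ge V_0^{\bar P}(x_0)-2C\psi^*.
$$

*Step 3: Cost of the cushion and the truncation.* Let $X$ be the wealth of any strategy under $P$. Concavity and $V^*(P)-U(1)\le e^{MT}$ give

$$
\mathbb EG(x_0X_T)\ge(1-v)\mathbb EU(X_T)+vU(1)\ge\mathbb EU(X_T)-Cv. \tag{4.9}
$$

Let $\bar X\le X$ use the same portfolios with truncated returns. By (4.2) and induction over periods, $\mathbb E(X_T-\bar X_T)\lesssim\varepsilon^{1/r'}$. Since $G$ is $U'(v)$-Lipschitz, (2.4) and (4.1) imply

$$
\mathbb EG(x_0X_T)\le\mathbb EG(x_0\bar X_T)+Cv\le V_0^{\bar P}(x_0)+Cv.
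$$

Hence $V^*(P)\le J(\hat P,\bar P)+C\psi^*$. Given the data, the expected utility of the rule is at least $J(\hat P,\bar P)$.

Outside the event of Lemma 4.2, wealth is still at least $v$. The conditional regret there is $\mathcal O(U'(v))=\mathcal O(vp)$, and the probability is $\mathcal O(p^{-2})$. This completes the proof. ∎

**Corollary 4.5.** *Let $\delta\in[0,1]$ and $p\ge\max\{\tau,p_0\}$. Then $\psi_*\lesssim\mathcal R\lesssim\psi^*$. Writing $A(x)=-xU''(x)/U'(x)$, we have the following.*

1. *$\mathcal R\to0$ if and only if $(\log p)/\tau\to0$.*
2. *If $\liminf_{x\downarrow0}A(x)>1-2/r$, then $\mathcal R\asymp v$.*
3. *If $\limsup_{x\downarrow0}A(x)<1-2/r$, then $\mathcal R\asymp\sqrt\varepsilon$.*

*Proof.* The bounds are Theorems 3.3 and 4.4. Assertion 1 follows from (2.5) and dominated convergence.

The elasticity of $u/\sqrt{q(u)}$ is $1-r'(1+A(u))/2$. It is bounded and changes sign at $A(u)=1-2/r$. In case 2, it follows that $\omega(u)\lesssim v(v/u)^a$ on $[v,1]$ for some $a>0$, so $\psi^*\lesssim v$. In case 3, $\omega(u)\lesssim\sqrt\varepsilon\,u^a$ on $(0,1]$ for some $a>0$, so $\psi^*\lesssim\sqrt\varepsilon$. The matching lower bounds follow from (2.5). ∎

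For a mixture of powers with largest coefficient $\gamma$, (2.4) gives $v\asymp\varepsilon^{(1-1/r)/(1+\gamma)}$. This yields the exponent stated in the introduction. The two utilities used in the simulations of [20] have $\gamma=2$ and $\gamma=1.2$. With bounded jumps, their minimax exponents are $1/3$ and $5/11$.

The relevant sample size is the calendar span $\tau$, so more frequent observation does not improve the rate. In case 2, the cash reserve used by the rule has the same order as the unavoidable loss.

## 5. Conclusion and future works.

For long-only trading and the markets and utilities of section 2, with $p\ge\tau$ large, the oracle value can be approached exactly when $(\log p)/\tau\to0$. The speed of approach is governed by marginal utility near zero wealth. Knowledge of any fixed number of moments does not remove the lower bound, and a cash reserve of explicit size makes the empirical dynamic program attain the upper bound.

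Our bounds leave one gap in this regime. If relative risk aversion approaches or oscillates across $1-2/r$ at zero wealth, they may differ by the factor $\log(e/\varepsilon)$ in (2.5). Logarithmic utility with $r=\infty$ is such a case. We have also not treated $r\le2$, sharp rates for small $p$, serially dependent returns, or exponential utility.

## Appendix A. Extension to continuous trading.

We prove Theorem 4.4 for a Lévy market satisfying (2.2). As before, assume $\varepsilon<1$. Choose an auxiliary step $0<\delta\le\min\{\varepsilon^4,\tau/2\}$ with $T/\delta$ an integer.

In each period, buy one unit of money's worth of asset $j$, and sell it as soon as its value reaches or exceeds $2$. Let $R_j(t)$ be the value of this position, and put $R_j=R_j(\delta)$. These return vectors are i.i.d. and can be computed from the historical record.

The variable $R_j-1$ is an integral against $L_j$ with integrand in $[0,2]$. Kunita's inequality [2, Theorem 4.4.23] and (2.2) therefore give $\mathbb E|R_j-1|^a\lesssim\delta^{a/2}+\delta\lesssim\delta$ for $a=2$ and for $a=r<\infty$. Also, $|\mathbb ER_j-1|\le2M\delta$, and $R_j\le2(1+M)$ if $r=\infty$. Thus (2.1) holds with a larger $M$.

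Apply the cushioned plug-in rule to these positions, using $\lfloor\tau/\delta\rfloor$ observations. This is a long-only rule in the original market, and rounding $\tau$ changes $\psi^*$ by at most a constant factor. It remains to show that the continuous oracle exceeds the discrete one by $\mathcal O(v)$.

Let $V_i$ solve (4.1) under the law of $R$. Following the smoothing idea of [15], put

$$
\eta=\delta^{1/4},\qquad \kappa=U'(v)/\eta,\qquad W_i(x)=\frac1\eta\int_0^\eta V_i(xe^s)\,ds.
$$

Then $W_i(x)\ge\mathbb EW_{i+1}(x\pi\cdot R)$ for every $\pi$. By Lemma 2.1, each $W=W_i$ is $C^2$ with locally Lipschitz second derivative, and

$$
|W'|+x|W''|+x^2|W'''|\lesssim\kappa\quad\text{a.e.}
$$

The generator of wealth is

$$
\mathcal L^\pi W(x)=xW'(x)\,\pi\cdot\beta+\tfrac12x^2W''(x)\,\pi\cdot\Sigma^c\pi+\int E(x,\pi\cdot z)\,\nu(dz),
$$

where $E(x,s)=W(x(1+s))-W(x)-xW'(x)s$. Treating $|s|\le1/2$ and $|s|>1/2$ separately gives $|\partial_xE|\lesssim\kappa s^2$ and $|\partial_sE|\lesssim\kappa x|s|$. Hence (2.2) implies

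$$
|\mathcal L^\pi W(x)-\mathcal L^{\tilde\pi}W(\tilde x)|\lesssim\kappa\big(|x-\tilde x|+x|\pi-\tilde\pi|_1\big).
$$

Every long-only wealth process starting from $x$ satisfies $\mathbb E|X_t-x|\lesssim x\sqrt\delta$ for $t\le\delta$. If the stopped positions are held with initial weights $\pi$, the current weights satisfy

$$
\mathbb E|\pi_t-\pi|_1\lesssim\sum_j\pi_j\,\mathbb E|R_j(t-)-1|\lesssim\sqrt\delta.
$$

Apply Itô's formula first to an arbitrary strategy and then to the stopped positions. We obtain

$$
\begin{aligned}
\mathbb EW_{i+1}(X_\delta)&\le W_{i+1}(x)+\delta\max_\pi\mathcal L^\pi W_{i+1}(x)+C\kappa x\delta^{3/2}\\
&\le\max_\pi\mathbb EW_{i+1}(x\pi\cdot R)+2C\kappa x\delta^{3/2}\\
&\le W_i(x)+2C\kappa x\delta^{3/2}.
\end{aligned}
$$

Sum over periods, starting from $1-v$. Since $W_{T/\delta}\ge G$, $W_0(1-v)\le V_0(1-v)+CU'(v)\eta$, and expected wealth is bounded,

$$
\mathbb EG(X_T)\le V_0(1-v)+CU'(v)\delta^{1/4}\le V_0(1-v)+Cv.
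$$

The number $V_0(1-v)$ is at most the value of the discrete oracle, who is free to keep $v$ in the bank. Inequality (4.9), which also holds in continuous time, completes the proof. ∎
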